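# On the Capacity Region of the Cognitive Interference Channel with Unidirectional Destination Cooperation: A Formula with Unbounded Memory and Sharp Approximation Factors for Two Classes

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the cognitive interference channel with unidirectional destination cooperation (CIFC-UDC), the cognitive sender knows the primary message and the cognitive destination also acts as a relay. We enlarge the achievable rate region of Chu and Su by giving each terminal a stationary finite memory. The closure of the new region is the capacity region of every discrete memoryless CIFC-UDC. The memory alphabets have no cardinality bound, so this formula is not an algorithm for computing capacity. We then determine the largest possible gain over the Chu–Su region for two classes. It is a factor of 3/2 when the cognitive output is a deterministic function of the inputs, and a factor of 2 when the two outputs are conditionally independent given the inputs. Both factors are approached with memory alphabets no larger than the channel alphabets, even against all product extensions of the Chu–Su region.

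## I. INTRODUCTION

Licensed spectrum is scarce, and a device that borrows it is more acceptable if it helps the license holder in return. The *cognitive interference channel* (CIFC) of Devroye, Mitran and Tarokh [3] models such help at the sending side, where the cognitive sender knows the primary message in advance. Chu [4] added help at the receiving side by letting the cognitive destination relay for the primary one. The resulting CIFC-UDC contains the CIFC, the *broadcast channel* (BC), the *relay channel* (RC) and the *partially cooperative relay broadcast channel* (PCRBC).

Chu and Su [1], [2] derived an achievable rate region for the discrete memoryless CIFC-UDC (DM-CIFC-UDC) that combines rate splitting, binning, decode-and-forward and compress-and-forward. They proved it tight for degraded Z channels and for semi-deterministic channels with high interference gain. Kazemi and Hashemgeloogerdi [7] strengthened the outer bound and treated all degraded channels and a more capable semi-deterministic class. The result of [8] concerns a variant in which both destinations decode the primary message. The semi-deterministic CIFC [5] and PCRBC [6] are also solved.

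Recent work on the BC sets a higher benchmark. Huang, Liu and Liu [9] showed that Marton's region can be enlarged by applying it to two channel uses. A new region should therefore be compared with all product extensions of the old one. Salek and Smith [10] then characterized the BC capacity region by one channel use and stationary auxiliary variables of unbounded cardinality. Their formula has no relay. An earlier characterization by Li [11] covers general networks, but it uses alternating quantifiers over the auxiliary variables.

This paper proves the following results.

- We give an achievable rate region whose memoryless case is the Chu–Su region (Theorem 1). With no bound on the memory alphabets, its closure is the capacity region of every DM-CIFC-UDC (Theorem 2).
- The new region exceeds the Chu–Su region by a factor of at most 3/2 on every semi-deterministic channel, and at most 2 on every channel with conditionally independent outputs (Theorem 3). Up to these factors, this removes the high-interference-gain and degradedness assumptions from the two capacity results of [1].
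- Neither constant can be lowered, even if all product extensions of the Chu–Su region are allowed (Theorem 4).
- On some deterministic channels, the outer bounds of [1] and [7] are themselves loose by a factor approaching 3/2 (Theorem 5).

The stationarity condition and the random-phase converse behind Theorems 1 and 2 are adapted from [10]. Our recursions all run forward in time, and one of them drives the relay input. Like the formula in [10], Theorem 2 recasts a multi-letter expression in stationary form. The quantitative content is in Theorems 3–5. The idea of keeping the relay input correlated with the source through an undecoded observation appears in the work of Kang and Ulukus [12].

Section II fixes the model, and Section III presents the new region. Section IV contains the converse and the results for the two classes. Section V concludes the paper.

## II. NOTATIONS, DEFINITIONS AND CHANNEL MODEL

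### A. Notations

All alphabets are finite, and logarithms are to base 2. We write $x_i^j=(x_i,\dots,x_j)$, $x^j=x_1^j$ and $(t)^+=\max(t,0)$. For a set $\mathcal A$ of rate pairs, $c\mathcal A$ denotes the set scaled by $c$ in both coordinates.

We use the Csiszár sum identity [13] in the form

$$H(B^n|G)-H(A^n|G)=\sum_{i=1}^n\big[H(B_i|G,B^{i-1},A_{i+1}^n)-H(A_i|G,B^{i-1},A_{i+1}^n)\big],\tag{II.1}$$

which follows by telescoping $H(B^i,A_{i+1}^n|G)$.

### B. Definitions and Channel Model

*Definition 1:* A DM-CIFC-UDC is a memoryless channel $p(y_1,y_2|x_1,x_2,x_3)$. Sender $k$ chooses $X_k$ and destination $k$ observes $Y_k$, for $k=1,2$. Destination 2 chooses $X_3$.

*Definition 2:* A code of length $n$ carries independent uniform messages $W_1,W_2$ of rates $R_1,R_2$. The word $X_1^n$ is a function of $W_1$, the word $X_2^n$ is a function of $(W_1,W_2)$, and $X_{3,i}$ is a function of $Y_2^{i-1}$. Destination $k$ estimates $W_k$ from $Y_k^n$.

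*Definition 3:* The capacity region $\mathcal C$ is the closure of the set of rate pairs at which both average error probabilities can be made to vanish.

## III. AN ACHIEVABLE RATE REGION WITH MEMORY FOR THE DM-CIFC-UDC

We keep the auxiliary variables of [1] and write $V_3$ for the relay codeword. In addition, sender $k$ has a memory $S_k$ and destination $k$ has a memory $T_k$. A prime marks the value at the next instant. The path of $S_k$ carries a new sub-message of rate $R_{kM}$, and the relay input may depend on $T_2$. We abbreviate

$$U=(U_{1p},U_1,U_{2p},U_2),\qquad V=(U,V_1,V_{12},V_3),\qquad \bar Y_k=(Y_k,T_k).$$

*Theorem 1:* Consider any distribution of the form

$$\begin{aligned}
&p(u_{1p})\,p(u_1,v_1|u_{1p})\,p(u_{2p},v_3|u_{1p})\,p(u_2,v_{12},v_2|u_{1p},u_1,v_1,u_{2p})\\
&\times p(s_1,s_2,t_1,t_2)\,p(s_1'|s_1)\,p(s_2'|s_2)\\
&\times p(x_1|u_{1p},u_1,v_1,s_1)\,p(x_2|u,v_1,v_{12},v_2,s_1,s_2)\,p(x_3|v_3,t_2)\\
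&\times p(y_1,y_2|x_1,x_2,x_3)\,p(t_1'|t_1,y_1)\,p(t_2'|t_2,v_3,y_2)\,p(\hat y_2|u,v_3,t_2,y_2)
\end{aligned}\tag{III.1}$$

under which $(S_1,S_2,T_1,T_2)$ and $(S_1',S_2',T_1',T_2')$ have the same law. Put

$$\Lambda=I(V_1;U_2|U_{1p},U_1,U_{2p}),\qquad \Gamma=I(\bar Y_2;\hat Y_2|V,\bar Y_1).$$

Let $\mathcal R$ be the union, over these distributions, of the pairs

$$R_1=R_{1P}+R_{11}+R_{1B}+R_{1M},\qquad R_2=R_{2P}+R_{22}+R_{2M}$$

that satisfy the constraints below. All rates are nonnegative, $L_{1B}=R_{1B}+R'_{1B}$, and $L_{22}=R_{22}+R'_{22}$.

$$R'_{22}\ge I(V_1;V_2|U),\qquad R'_{1B}+R'_{22}\ge I(V_1,V_{12};V_2|U)\tag{III.2.A}$$

$$\begin{aligned}
R_{1P}+R_{11}+R_{2P}+L_{1B}+\Gamma&\le I(V;\bar Y_1)\\
R_{11}+R_{2P}+L_{1B}+\Gamma&\le I(V;\bar Y_1|U_{1p},U_1)\\
R_{2P}+L_{1B}+\Gamma&\le I(V;\bar Y_1|U_{1p},U_1,V_1)\\
R_{11}+L_{1B}&\le \Lambda+\min\{I(V;\bar Y_1|U)-\Gamma,\ I(V;\bar Y_1,\hat Y_2|U,V_3)\}\\
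L_{1B}&\le\min\{I(V;\bar Y_1|U,V_1)-\Gamma,\ I(V;\bar Y_1,\hat Y_2|U,V_1,V_3)\}\\
\Gamma&\le I(V_3;\bar Y_1|U,V_1,V_{12})
\end{aligned}\tag{III.2.B}$$

$$\begin{aligned}
R_{1P}+R_{2P}+\Lambda+L_{22}&\le I(U_1,U_2,V_2;\bar Y_2|U_{1p},U_{2p},V_3)\\
R_{2P}+\Lambda+L_{22}&\le I(U_2,V_2;\bar Y_2|U_{1p},U_1,U_{2p},V_3)\\
L_{22}&\le I(V_2;\bar Y_2|U,V_3)
\end{aligned}\tag{III.2.C}$$

$$R_{1M}\le I(S_1;\bar Y_1|S_1',V),\qquad R_{2M}\le I(S_2;\bar Y_2|S_2',U,V_2,V_3).\tag{III.2.D}$$

Then $\mathcal R\subseteq\mathcal C$.

Let $\mathcal R_{\rm CS}$ be the closed convex hull of the pairs obtained when all memories are constant and $V_3=X_3$. The theorem of Chu and Su [1, Theorem 1], [2] states that $\mathcal R_{\rm CS}\subseteq\mathcal C$ for every DM-CIFC-UDC, and we use it below. In their notation, $\Lambda=A$ and $\Gamma=C-B$, and we have set $R'_{2P}$ to its best value $A$.

*Proof:* We build a new DM-CIFC-UDC from $m$ channel uses and apply the Chu–Su theorem to it.

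*The process.* Call the variables in the first line of (III.1) the *code variables*. Draw $m$ independent copies of them. Independently, draw an initial memory $\Sigma=(S_{1,1},S_{2,1},T_{1,1},T_{2,1})$ from $p(s_1,s_2,t_1,t_2)$. For $i=1,\dots,m$, apply the remaining kernels of (III.1), and use the primed memories at time $i$ as the memories at time $i+1$.

By induction, the variables at each time have the law (III.1). Given $\Sigma$, the paths $\mathbf S_k=(S_{k,1},\dots,S_{k,m+1})$ are Markov chains, independent of each other and of the code variables.

*The new channel.* Its three inputs are $X_1^m$, $X_2^m$ and $(T_{2,1},V_3^m)$. Its outputs are $Y_1^m$ and $\bar Y_2^m$. Destination 2 emulates one use of it by generating $X_{3,i}$ and $T_{2,i+1}$ as above, which is a strictly causal operation. Its local randomness can afterwards be fixed without increasing the sum of the two error probabilities. Hence a pair achievable on the new channel, divided by $m$, belongs to $\mathcal C$.

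On the new channel, replace $U_{1p}$, $V_1$ and $V_2$ by

$$(U_{1p}^m,\Sigma),\qquad (V_1^m,\mathbf S_1),\qquad (V_2^m,\mathbf S_2),$$

and replace $U_1,U_{2p},U_2,V_{12},\hat Y_2$ by their $m$-tuples. This choice has the factorization required for $\mathcal R_{\rm CS}$. The quantity $\Lambda$ and the right sides of (III.2.A) are multiplied by exactly $m$.

*The decoding terms.* Every information term in (III.2.B) and (III.2.C) is now conditioned on $\Sigma$, except the first, which can only decrease if we condition on it. The sequence $T_1^m$ is generated from $(\Sigma,Y_1^m)$ by independent randomization and affects nothing else. We may therefore replace $Y_1^m$ by $\bar Y_1^m$ throughout.

Let $\Omega,\tilde\Omega$ be tuples of code variables. Let $\Xi$ be $\Sigma$ or $(\Sigma,\mathbf S_1)$, and let $O$ be $\bar Y_1$, $\bar Y_2$ or $(\bar Y_1,\hat Y_2)$. The code variables are i.i.d. and independent of $\Xi$, so

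$$I(\Omega^m;O^m|\tilde\Omega^m,\Xi)\ge mH(\Omega|\tilde\Omega)-\sum_iH(\Omega_i|\tilde\Omega_i,O_i)=mI(\Omega;O|\tilde\Omega).\tag{III.3}$$

Since $\hat Y_2^m$ is generated letter by letter, the new value of $\Gamma$ is at most

$$\sum_i\big[H(\hat Y_{2,i}|V_i,\bar Y_{1,i})-H(\hat Y_{2,i}|U_i,V_{3,i},\bar Y_{2,i})\big]=m\Gamma,\tag{III.4}$$

where $U_i,V_i$ denote the tuples $U,V$ at time $i$.

Stationarity gives $H(\mathbf S_k|\Omega^m,\Sigma)=mH(S_k'|S_k)=mH(S_k|S_k')$. Expanding the conditional entropy of $\mathbf S_k$ backward in time yields

$$\begin{aligned}
I(\mathbf S_k;\bar Y_k^m|\Omega^m,\Sigma)&\ge mH(S_k|S_k')-H(S_k)-mH(S_k|S_k',\Omega,\bar Y_k)\\
&=mI(S_k;\bar Y_k|S_k',\Omega)-H(S_k).
\end{aligned}\tag{III.5}$$

*The rates.* Put $e_k=(mR_{kM}-H(S_k))^+$. Each constraint containing $R_{11}$ has $\mathbf S_1$ among its decoded variables. By the chain rule, (III.3), and (III.5) with $\Omega=V$, its information term is at least $m$ times the original term plus $e_1$. Likewise, taking $\Omega=(U,V_2,V_3)$, each right side of (III.2.C) is at least $m$ times the original one plus $e_2$. The remaining terms are covered by (III.3) and (III.4).

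Thus (III.2.A)–(III.2.C) hold on the new channel after we multiply all rates by $m$, add $e_1$ to $R_{11}$, and add $e_2$ to $R_{22}$. Dividing by $m$ and letting $m\to\infty$ completes the proof. ∎

*Remark 1:* The bound (III.2.D) counts what a destination knows about the part of the sender's memory that is about to be forgotten. This prevents information from being counted twice.

*Remark 2:* Reference [1] also lists four rules for deleting a constraint when certain rates vanish. The first three concern (III.2.B), and Theorems 3 and 4 hold with or without them. The fourth deletes the first constraint of (III.2.C), and we do not allow it because it is not valid in general. If $Y_1=X_3$ and $Y_2$ is constant, it gives $R_1=\log|\mathcal X_3|$ with $U_{1p}=X_3$, although the capacity is zero.

## IV. A CONVERSE AND TWO SHARP APPROXIMATION RESULTS FOR THE DM-CIFC-UDC

We first show that the new region cannot be enlarged.

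*Theorem 2:* For every DM-CIFC-UDC, $\mathcal C$ is the closure of $\mathcal R$, where the memory alphabets range over all finite sets. It suffices to take the code variables and $\hat Y_2$ constant, in which case the constraints reduce to

$$R_1\le I(S_1;Y_1,T_1|S_1'),\qquad R_2\le I(S_2;Y_2,T_2|S_2').$$

*Proof:* Take a code of length $n$ and an independent index $J$, uniform on $\{1,\dots,n\}$. Use the channel inputs and outputs at time $J$, and set

$$S_k=(J,W_k),\qquad T_k=(J,Y_k^{J-1}).$$

If $J<n$, let $S_k'=(J+1,W_k)$ and $T_k'=(J+1,Y_k^J)$. If $J=n$, let $S_k'=(1,W_k')$ and $T_k'=(1,\emptyset)$, where $W_1',W_2'$ are fresh independent uniform messages.

This law factors as in (III.1), because $X_1$, $X_2$ and $X_3$ are functions of $S_1$, $(S_1,S_2)$ and $T_2$, respectively. It is stationary because $J$ is uniform.

The variable $S_k'$ determines $J$, and it determines $S_k$ unless $J=n$. Therefore

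$$I(S_k;Y_k,T_k|S_k')=\tfrac1nI(W_k;Y_k^n).$$

By Fano's inequality, $\mathcal C$ lies in the closure of $\mathcal R$. Theorem 1 gives the reverse inclusion. ∎

We next measure how much the memory adds for two classes of channels.

*Definition 4:* A DM-CIFC-UDC has *conditionally independent outputs* if its transition law is $p(y_1|x_1,x_2,x_3)\,p(y_2|x_1,x_2,x_3)$. It is a *Z channel* if, in addition, the first factor does not depend on $x_2$.

*Definition 5:* A DM-CIFC-UDC is *semi-deterministic* if $Y_2$ is a function of the inputs, and *deterministic* if both outputs are. Such channels have conditionally independent outputs.

*Theorem 3:* Let $(R_1,R_2)\in\mathcal C$.

(a) If the outputs are conditionally independent, then $(R_1/2,R_2/2)\in\mathcal R_{\rm CS}$. Hence $\mathcal C\subseteq2\,\mathcal R_{\rm CS}$.

(b) If the channel is semi-deterministic, then $((1-t/2)R_1,\ tR_2)\in\mathcal R_{\rm CS}$ for $0\le t\le2/3$. Hence $\mathcal C\subseteq\frac32\mathcal R_{\rm CS}$.

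The proof uses an outer bound and a simple part of $\mathcal R_{\rm CS}$. Call auxiliary variables $(P,Q)$ *nested* if $X_3$ is a function of $P$, the pair $(P,X_1)$ is a function of $Q$, and $Q-(X_1,X_2,X_3)-(Y_1,Y_2)$ is a Markov chain. For such a pair, put

$$\alpha=I(Q;Y_1),\qquad \beta=I(P;Y_2|X_3)+I(Q;Y_1|P).$$

The first lemma restates the outer bounds of [1, Theorem 2] and [7, Theorem 1] in the form we need.

*Lemma 1:* For any code, let $r_1=\frac1nI(W_1;Y_1^n)$ and $r_2=\frac1nI(W_2;Y_2^n|W_1)$. There is an input distribution such that

$$\begin{gathered}
r_1\le I(X_1,X_2,X_3;Y_1),\qquad r_2\le I(X_2;Y_2|X_1,X_3),\\
r_1+r_2\le I(X_1,X_2;Y_1,Y_2|X_3).
\end{gathered}\tag{IV.1}$$

If the channel is semi-deterministic, the same inputs admit a nested pair with

$$r_1\le\alpha,\qquad r_1+r_2\le\min(\alpha,\beta)+H(Y_2|Q).\tag{IV.2}$$

*Proof:* See Appendix A. ∎

*Lemma 2:* Let $(P,Q)$ be nested, let $(Q,V_2)-(X_1,X_2,X_3)-(Y_1,Y_2)$ be a Markov chain, and put $\gamma=I(V_2;Y_2|P)-I(V_2;Q|P)$. Then $\mathcal R_{\rm CS}$ contains every nonnegative pair with

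$$R_1\le\alpha,\qquad R_2\le\gamma,\qquad R_1+R_2\le\beta+\gamma.$$

On a semi-deterministic channel, the choice $V_2=Y_2$ is allowed and gives $\gamma=H(Y_2|Q)$.

*Proof:* Take $U_{1p}=X_3$, $U_1=P$ and $V_1=Q$, and let $U_{2p},U_2,V_{12},\hat Y_2$ be constant. Set $R_{2P}=L_{1B}=0$ and $R'_{22}=I(V_2;Q|P)$. The constraints become

$$R_{1P}+R_{11}\le\alpha,\quad R_{11}\le I(Q;Y_1|P),\quad R_{22}\le\gamma,\quad R_{1P}+R_{22}\le I(P;Y_2|X_3)+\gamma.$$

They hold with $R_{11}=\min\{R_1,I(Q;Y_1|P)\}$, $R_{1P}=R_1-R_{11}$ and $R_{22}=R_2$. ∎

*Proof of Theorem 3:* The set $\mathcal R_{\rm CS}$ is closed and convex, and it is preserved when a rate is decreased. By Fano's inequality, it suffices to treat a pair $(r_1,r_2)$ from Lemma 1.

(a) Put

$$D=I(X_1,X_2;Y_1|X_3),\qquad \rho=\min\{I(X_1,X_3;Y_1),\ I(X_1,X_2;Y_2|X_3)-r_2\}.$$

By (IV.1), $\rho\ge0$. Lemma 2 with $P=Q=(X_1,X_3)$ and $V_2=X_2$ gives $(\rho,r_2)\in\mathcal R_{\rm CS}$. With $P=X_3$, $Q=(X_1,X_2,X_3)$ and constant $V_2$, it gives $(D,0)\in\mathcal R_{\rm CS}$.

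The first bound in (IV.1) is at most $I(X_1,X_3;Y_1)+D$. By conditional independence, the third is at most $I(X_1,X_2;Y_2|X_3)+D$. Hence

$$r_1\le\rho+D.\tag{IV.3}$$

The midpoint of $(\rho,r_2)$ and $(D,0)$ therefore dominates $(r_1/2,r_2/2)$.

(b) We construct two points of $\mathcal R_{\rm CS}$ and mix them.

*First point.* Let $w=(r_2-H(Y_2|Q))^+$ for the nested pair of Lemma 1. By (IV.2) and Lemma 2,

$$(r_1+w,\ r_2-w)\in\mathcal R_{\rm CS}.\tag{IV.4}$$

*Second point.* Let $h=H(Y_2|X_1,X_3)$, so that $r_2\le h$. By the functional representation lemma [13], there is a variable $F$, independent of $(X_1,X_3,Y_2)$, such that $X_2$ is a function of $(F,X_1,X_3,Y_2)$. Since $Y_2$ is a function of the inputs, we may generate $F$ from the inputs alone.

Apply Lemma 2 with $P=X_3$, $Q=(F,X_1,X_3)$ and $V_2=Y_2$. For this choice $\gamma=h$, and

$$\alpha\ge\beta=I(F,X_1;Y_1|X_3)\ge I(F,X_1,Y_2;Y_1|X_3)-h=D-h.$$

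Time sharing between $(\beta,h)$ and $(D,0)$ gives a point with second rate $r_2$ and first rate at least $D-r_2$. We also have the point $(\rho,r_2)$. By (IV.3), the better of these two is a point

$$(\sigma,r_2)\in\mathcal R_{\rm CS},\qquad \sigma\ge\tfrac12(\rho+D-r_2)\ge\tfrac12(r_1-r_2).\tag{IV.5}$$

*The mixture.* If $w\le r_2/3$, the point (IV.4) already dominates $\frac23(r_1,r_2)$. Otherwise, give (IV.4) the weight $\mu=r_2/(3w)$ and (IV.5) the weight $1-\mu$. Since $w\le r_2$, we have $\frac13\le\mu<1$. The second rate of the mixture is $\frac23r_2$. Its first rate is at least

$$\mu r_1+\frac{r_2}3+\frac{1-\mu}2(r_1-r_2)=\frac{1+\mu}2\,r_1+\Big(\frac13-\frac{1-\mu}2\Big)r_2\ge\frac23r_1.$$

Thus $\frac23(r_1,r_2)\in\mathcal R_{\rm CS}$. By (IV.4), also $(r_1,0)\in\mathcal R_{\rm CS}$. Mixing these two points with weights $3t/2$ and $1-3t/2$ proves (b). ∎

We now show that the constants are sharp. Let $\mathcal R_{\rm CS}^{(k)}$ be the Chu–Su region of the $k$-fold product channel, and let $\mathcal R_{\rm CS}^\infty$ be the closed convex hull of $\bigcup_k\frac1k\mathcal R_{\rm CS}^{(k)}$. When there is no relay input, taking $V_1=W_1$ and $V_2=W_2$ shows that $\mathcal R_{\rm CS}^\infty=\mathcal C$. This benchmark therefore includes the improvements in [9] and [10].

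For an integer $\ell\ge5$, put

$$L=\ell^2,\qquad N=2^L,\qquad \mathcal T=\{1,\dots,2^\ell\},\qquad \delta=\ell\log\ell+11\ell.$$

Note that $\delta/L\to0$ as $\ell\to\infty$.

*Theorem 4:* For each $\ell\ge5$, the following channels exist.

(a) A deterministic Z channel with $(2L,\ell)\in\mathcal R$, on which every pair in $\mathcal R_{\rm CS}^\infty$ satisfies $R_1+\ell R_2\le2L+\delta$.

(b) A Z channel with $(2L,0)\in\mathcal R$, on which every pair in $\mathcal R_{\rm CS}^\infty$ satisfies $R_1\le L+\delta$.

Both points of $\mathcal R$ are attained with $|\mathcal S_k|\le|\mathcal X_k|$ and $|\mathcal T_k|\le|\mathcal Y_k|$. Consequently, the constants $2$, $3/2$ and $1-t/2$ in Theorem 3 cannot be improved, even with $\mathcal R_{\rm CS}^\infty$ in place of $\mathcal R_{\rm CS}$.

The channels are built from the following lemma.

*Lemma 3:* There is a function $g:\mathbb Z_N\times\mathcal T\to\mathbb Z_N$ with the following property. Write $\phi(a,b,\theta)=(\theta,\ b+g(a,\theta))$. For every $k$ and every joint law of $(G,A^k,B^k,\Theta^k)$, the variables $Y_i=\phi(A_i,B_i,\Theta_i)$ satisfy

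$$H(A^k|G)-H(Y^k|G)+\ell\,H(\Theta^k|A^k,B^k,G)\le k(L+\ell\log\ell+7\ell).\tag{IV.6}$$

*Proof:* See Appendix B. ∎

*Proof of Theorem 4:* Let $X_1=(A,B,\tilde A,\tilde B)\in\mathbb Z_N^4$ and $X_3\in\mathcal T\times\mathbb Z_N$. The outputs are

$$Y_2=\phi(A,B,\Theta),\qquad Y_1=(A,Z),\qquad
Z=\begin{cases}X_3&\text{if }X_3=\phi(\tilde A,\tilde B,\theta)\text{ for some }\theta\in\mathcal T,\\ *&\text{otherwise.}\end{cases}$$

In (a), $\Theta=X_2\in\mathcal T$. In (b), $X_2$ is constant and $\Theta$ is uniform channel noise.

*The point of $\mathcal R$.* Sender 1 repeats its previous pair $(A,B)$ as $(\tilde A,\tilde B)$, and the relay repeats its previous observation. Formally, let $A,B,\tilde A,\tilde B,\Theta,\tilde\Theta$ be independent and uniform, and set

$$S_1=X_1,\qquad S_2=X_2,\qquad T_1=\tilde A,\qquad T_2=X_3=\phi(\tilde A,\tilde B,\tilde\Theta).$$

Let $S_1'=(A',B',A,B)$ with fresh uniform $A',B'$. Let $S_2'$ be a fresh copy of $X_2$, and let $T_1'=A$ and $T_2'=Y_2$. This law is stationary.

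Here $Z=X_3$, so $(Y_1,T_1)$ determines $(\tilde A,\tilde B)$. Hence $I(S_1;Y_1,T_1|S_1')=2L$. In (a), $Y_2$ contains $X_2$, so $I(S_2;Y_2,T_2|S_2')=\ell$.

*The bound on $\mathcal R_{\rm CS}^{(k)}$.* Take any admissible distribution and rates on the $k$-fold product. All channel variables below are $k$-tuples. Put

$$G=(U_{1p},U_1,U_{2p},X_3),\qquad \eta=H(\Theta|A,B,G)\le k\ell.$$

Each coordinate of $Z$ has at most two possible values given $X_3$, and at most $2^\ell+1$ given $X_1$. Moreover, $X_1$ and $X_3$ are independent given $U_{1p}$. Therefore

$$H(Z|U_{1p})=I(X_1;Z|U_{1p})+H(Z|X_1,U_{1p})\le I(X_1;Z|X_3,U_{1p})+H(Z|X_1)\le k(\ell+2).$$

The factorization also gives $H(A|U_{1p},U_1)=H(A|G)$. The second constraint of (III.2.B) now implies

$$R_{11}+R_{1B}\le H(A|G)+k(\ell+2).\tag{IV.7}$$

If that constraint is deleted under the rule of [1], the left side is zero and (IV.7) still holds.

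By (III.2.A) and the factorization, $\Lambda+R'_{22}\ge I(U_2,V_2;V_1|G)$. Also, $X_1$ is independent of $(U_2,V_2)$ given $(G,V_1)$. Hence

$$I(U_2,V_2;Y_2|G)-\Lambda-R'_{22}\le I(U_2,V_2;Y_2|G,V_1,X_1)\le H(Y_2|G,X_1)\le\eta.$$

The first two constraints of (III.2.C) thus give

$$R_2\le\eta,\qquad R_{1P}\le I(G;Y_2)+\eta\le k(L+2\ell)-H(Y_2|G).\tag{IV.8}$$

Adding the bounds on the parts of $R_1$ and applying Lemma 3, we obtain

$$R_1+\ell\eta\le k(2L+\ell\log\ell+10\ell+2)\le k(2L+\delta).$$

Part (a) follows from $R_2\le\eta$. In (b), $\eta=k\ell$, so $R_1\le k(L+\delta)$.

Finally, suppose that $(2Lc,\ t\ell)\in\mathcal R_{\rm CS}^\infty$ for the channel in (a). Then $2c+t\le2+\delta/L$. Letting $\ell\to\infty$ proves the sharpness of $1-t/2$, and taking $c=t$ proves that of $3/2$. Part (b) proves the sharpness of $2$. ∎

On a semi-deterministic channel, the proof of Theorem 3 places the whole outer bound (IV.1)–(IV.2) inside $\frac32\mathcal R_{\rm CS}$. In Theorem 4, the inner bound accounts for almost all of this gap. After a small change to the relay link, the outer bound does.

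*Theorem 5:* For each $\ell\ge5$, there is a deterministic Z channel on which $(2L-\ell,\ell)$ satisfies (IV.1) and (IV.2) for some distribution, although every pair in $\mathcal C$ satisfies $R_1+\ell R_2\le2L+\delta$.

*Proof:* Let $X_1=(A,B,E)\in\mathbb Z_N^3$, $X_2=\Theta\in\mathcal T$ and $X_3\in\mathbb Z_N$. Keep $Y_2=\phi(A,B,\Theta)$ and $Y_1=(A,Z)$, but now let $Z=X_3$ if $X_3=E$, and $Z=*$ otherwise.

Take $A,B,E,\Theta$ independent and uniform, with $X_3=E$, $P=(X_3,Y_2)$ and $Q=(P,X_1)$. The three bounds in (IV.1) equal $2L$, $\ell$ and $2L+\ell$. Also $\alpha=2L$, $\beta=2L+\ell$ and $H(Y_2|Q)=0$. This proves the first claim. The same pair lies in the closure of the bounds of [1] and [7], with $V_{12}=Q$ in the former and $(T,V)=(P,Q)$ in the latter.

Now take any code and put $G=Z^n$. Either $W_1$ or $Y_2^n$ determines $G$ up to the erasure pattern. Thus $H(G|W_1)\le n$ and $H(G|Y_2^n)\le n$. It follows that

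$$\begin{aligned}
nr_1&\le H(G)+H(A^n|G)\le n(L+\ell+1)-H(Y_2^n|G)+H(A^n|G),\\
nr_2&=H(\Theta^n|W_1)\le H(\Theta^n|A^n,B^n,G)+n.
\end{aligned}$$

Lemma 3 gives $r_1+\ell r_2\le2L+\ell\log\ell+9\ell+1\le2L+\delta$. Fano's inequality completes the proof. ∎

## V. CONCLUSION

Adding stationary memories to the Chu–Su region gives a region whose closure is the capacity region of every DM-CIFC-UDC, provided that no bound is placed on the memory alphabets. The supremum of the resulting gain is 3/2 over semi-deterministic channels and 2 over channels with conditionally independent outputs. These values do not change when all product extensions of the Chu–Su region are allowed, and a memory of one channel use suffices to approach them.

We do not bound the gain for channels with correlated output noises. We also leave open the best constant in Theorem 3(b) for $t>2/3$.

## APPENDIX A
## PROOF OF LEMMA 1

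The channel is memoryless, $X_{1,i}$ is a function of $W_1$, and $X_{3,i}$ is a function of $Y_2^{i-1}$. The chain rule therefore gives

$$\begin{aligned}
nr_1&\le\sum_iI(X_{1,i},X_{2,i},X_{3,i};Y_{1,i}),\\
nr_2&=\sum_iI(W_2;Y_{2,i}|W_1,Y_2^{i-1})\le\sum_iI(X_{2,i};Y_{2,i}|X_{1,i},X_{3,i}),\\
n(r_1+r_2)&\le I(W_1,W_2;Y_1^n,Y_2^n)\le\sum_iI(X_{1,i},X_{2,i};Y_{1,i},Y_{2,i}|X_{3,i}).
\end{aligned}$$

Taking the variables at an independent uniform time $J$ proves (IV.1).

Suppose that the channel is semi-deterministic. Put

$$P=(J,Y_2^{J-1},Y_{1,J+1}^n),\qquad Q=(P,W_1).$$

All inputs and $Y_2^n$ are functions of $(W_1,W_2)$. Given the messages, the outputs $Y_{1,i}$ are independent, and each has a law depending only on the current inputs. Hence $(P,Q)$ is nested.

First, $nr_1=\sum_iI(W_1;Y_{1,i}|Y_{1,i+1}^n)\le n\alpha$. Next, $nr_2=H(Y_2^n|W_1)$, so (II.1) with $G=W_1$ gives

$$n(r_1+r_2)=H(Y_1^n)+n\big[H(Y_2|Q)-H(Y_1|Q)\big].\tag{A1}$$

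Substituting $H(Y_1^n)\le nH(Y_1)$ yields the sum bound with $\alpha$.

For the other sum bound, use (II.1) with constant $G$, together with $H(Y_2^n)\le nH(Y_2|X_3)$. This gives

$$H(Y_1^n)=H(Y_2^n)+n\big[H(Y_1|P)-H(Y_2|P)\big]\le n\big[I(P;Y_2|X_3)+H(Y_1|P)\big].$$

Substituting this in (A1) yields the sum bound with $\beta$. ∎

## APPENDIX B
## PROOF OF LEMMA 3

*Choice of $g$.* Say that a set $\mathcal Y\subseteq\mathcal T\times\mathbb Z_N$ *covers* $a\in\mathbb Z_N$ if, for some $b$, at least $\ell$ values of $\theta$ satisfy $\phi(a,b,\theta)\in\mathcal Y$. We claim that $g$ can be chosen so that

$$\text{every set }\mathcal Y\text{ covers at most }2^{4\ell}|\mathcal Y|\text{ elements.}\tag{B1}$$

This is a list-recovery property of the kind used for unbalanced expanders [14], and we obtain it by the usual random construction.

The claim is immediate if $\mathcal Y$ is empty or $|\mathcal Y|>2^{-4\ell}N$. Choose the values of $g$ independently and uniformly, and fix a set $\mathcal Y$ of size $s$ with $1\le s\le2^{-4\ell}N$.

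For fixed $(a,b)$, the events $\{\phi(a,b,\theta)\in\mathcal Y\}$ are independent over $\theta$, and their probabilities sum to $s/N$. At least $\ell$ of them occur with probability at most $(s/N)^\ell\le N^{-4}$. Thus each $a$ is covered with probability at most $N^{-3}$, independently over $a$. The probability that at least $s$ elements are covered is therefore at most $N^{-2s}$.

There are at most $(2^\ell N)^s$ sets of size $s$, and $\sum_{s\ge1}(2^\ell/N)^s<1$. Hence some $g$ satisfies (B1).

*One letter.* Let $(A,B,\Theta)$ have any law. Put $Y=\phi(A,B,\Theta)$ and $\imath(y)=-\log\Pr\{Y=y\}$. Let $\tau(a)$ be the least $t\in\{0,\dots,L\}$ such that $\{y:\imath(y)<t+1\}$ covers $a$, and let $\tau(a)=L$ if there is none.

The set $\{y:\imath(y)<t+1\}$ has at most $2^{t+1}$ elements. By (B1), at most $2^{t+1+4\ell}$ values of $a$ have $\tau(a)=t$. This count is trivially valid for $t=L$ as well. Therefore

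$$H(A)\le\log(L+1)+\mathbb E\,\tau(A)+4\ell+1.\tag{B2}$$

Put $\pi=\Pr\{\imath(Y)<\tau(A)\}$. Since $\imath\ge0$ and $\tau\le L$,

$$H(Y)=\mathbb E\,\imath(Y)\ge\mathbb E\,\tau(A)-L\pi.\tag{B3}$$

By the definition of $\tau$, the set $\{y:\imath(y)<\tau(a)\}$ does not cover $a$. Given $(A,B)$, the event $\{\imath(Y)<\tau(A)\}$ therefore confines $\Theta$ to fewer than $\ell$ values. Hence

$$H(\Theta|A,B)\le1+\pi\log\ell+(1-\pi)\ell.\tag{B4}$$

Combine (B2)–(B4), using $L=\ell^2$ and $\log(L+1)\le\ell$ for $\ell\ge5$. The terms $\pm L\pi$ cancel, and we obtain

$$H(A)-H(Y)+\ell H(\Theta|A,B)\le L+\ell\log\ell+7\ell.\tag{B5}$$

Since (B5) holds for every law, it also holds conditionally on any random variable.

*Several letters.* Put $G_i=(G,Y^{i-1},A_{i+1}^k)$. By (II.1),

$$H(A^k|G)-H(Y^k|G)=\sum_i\big[H(A_i|G_i)-H(Y_i|G_i)\big].$$

The variable $G_i$ is a function of $(G,A^k,B^k,\Theta^{i-1})$, so

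$$H(\Theta^k|A^k,B^k,G)\le\sum_iH(\Theta_i|A_i,B_i,G_i).$$

Applying (B5) conditionally on each $G_i$ and summing proves (IV.6). ∎
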